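\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\dr}{d_{\mathbf r}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The exact step and the local limit law\\ of the discrete total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a multinomial histogram with $n\ge3$ cells, $N$ observations and a rational null.
Bani\'c and Elezovi\'c found a lattice that contains the support of its centered discrete
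total variation, and proved that this lattice has the true step when every expected count
is at least $4n-2$. We compute the true step for every null and every $N$. It follows that
$4n-2$ can be replaced by $1/n$, apart from the case $(n,N)=(3,2)$, and that $1/n$ is
optimal for every $n$. The support itself is harder: unless $\mathrm P=\mathrm{NP}$, support
membership, exact tails and exact critical values cannot be computed in time polynomial in
$N$ and the length of the input. We then prove a local limit theorem for every $n$ and every
null, previously known for three equiprobable cells. Under the uniform null we determine
the first periodic term of the local expansion. Its period $m$ is the least divisor of $n$
exceeding $2$, and its relative order is $N^{-(n-1-2n/m)/2}$, with an extra factor
$N^{-1/2}$ if $m=4$ and $N$ is odd. This explains the secondary maxima observed for four
and six cells.
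\end{abstract}

\section{Introduction}
	\label{sec:intro}

Let $X=(X_1,\ldots,X_n)\sim\Mult(N;\mathbf r)$ be a histogram with $n\ge3$ ordered cells.
Edge $i$ joins the cells $i$ and $i+1$. With $D_i=X_{i+1}-X_i$ and
$a_i=N(r_{i+1}-r_i)$, the discrete total variation (DTV) and its centered version are
\[
	d=\sum_{i=1}^{n-1}|D_i|,\qquad \dr=\sum_{i=1}^{n-1}|D_i-a_i| .
\]
They coincide under the uniform null. As in~\cite{BE}, a null always has the form
$r_i=q_i/L$, where the $q_i$ are positive integers with sum $L$ and no common factor. We put
\[
	V=L\,\dr,\qquad \delta_i=q_{i+1}-q_i,\qquad \delta=\gcd_i\delta_i,\qquad
	s=\gcd(L,2N\delta).
\]
The \emph{span} $H$ is the gcd of all differences of support points of the integer variable
$V$ (so $H=0$ if $V$ is constant), and $H/L$ is the \emph{step} of $\dr$. Limits are taken as
$N\to\infty$ with $n$ and $\mathbf r$ fixed.

The lattice theorem of Bani\'c and Elezovi\'c~\cite[Theorem~3.1]{BE} states that $s\mid H$
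and that
\begin{equation}\label{eq:old}
	N\min_ir_i\ge4n-2\quad\Longrightarrow\quad H=s .
\end{equation}
(They define $s$ by cases; the form above appears in their proof.) The other parts of that
theorem, on the atom at zero, the parity and the maximum, hold for all $N$. The step is the
one part left undetermined, and it is the quantity that enters their continuity correction.
They give examples with $H\ne s$, and ask for all exceptional pairs $(\mathbf q,N)$ and
whether an absolute constant can replace $4n-2$~\cite[Section~6, Problem~1]{BE}. Our main
result, Theorem~\ref{thm:step}, answers both questions.

\paragraph{Earlier work on the statistic.}
The tests based on $d$ and $\dr$, with dynamic programmes for their null laws, come
from~\cite{CT,GCT}. The support of $d$ and the limit law of $\dr/\sqrt N$ are
in~\cite{BEprop}. A local limit law is proved in~\cite[Theorem~3.2]{BE} for the uniform null
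with $n=3$. For other nulls, \cite[Theorem~3.3]{BE} gives the total mass of each residue
class of $V$ modulo $L$, and the point probabilities are the subject of Problem~2 there.
Problem~3 concerns the secondary maxima seen in the exact uniform tables for $n=4$ and
$n=6$, and Problem~5 the cost of exact tails when $L$ is large. We know of no later progress
on these problems.

\paragraph{Relation to the literature.}
The proof of~\eqref{eq:old} realises every sign pattern of the centered edges near
$N\mathbf r$, and this requires large expected counts. We instead move two observations at
once, so as to isolate a single edge anywhere in the simplex. The decomposition by sign
patterns used in Section~\ref{sec:local} is taken from~\cite{GCT,BE}. Our probabilistic
input is the local Edgeworth expansion for lattice vectors~\cite{BR}; for the corresponding
expansions over convex sets see Yarnold~\cite{Yarnold}. Under the uniform null we are led
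to weighted sums over the points of a congruence lattice on an $\ell^1$ sphere. The
unweighted counts, and their generating function as an average over roots of unity, are
known from the work of Lauret, Miatello and Rossetti on lens spaces~\cite{LMR,LMR2}.
Expansions of Riemann sums over polyhedra, also with periodic weights, are developed in
general by Berline and Vergne~\cite{BV} and by Loizides, Paradan and Vergne~\cite{LPV}.
Proposition~\ref{prop:sum} is of this kind. We prove it directly because we need the
cancellation between different facets.

\paragraph{Contributions.}
\begin{enumerate}
\item A formula for $H$ for all $(\mathbf q,N)$, and the optimal constant $1/n$
in~\eqref{eq:old} (Theorem~\ref{thm:step}, Corollary~\ref{cor:exceptions}).
\item A negative answer to~\cite[Problem~5]{BE}, conditional on $\mathrm P\ne\mathrm{NP}$
(Proposition~\ref{prop:hard}).
\item The local limit law for every $n\ge3$ and every null, with a uniform error term
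(Theorem~\ref{thm:local}), as asked in~\cite[Problem~2]{BE}.
\item The first non-vanishing periodic term of the uniform law for every $n\ge3$ and every
class of $N$ (Theorem~\ref{thm:periodic}). Among $n\ge4$, the number of local maxima on the
scale $\sqrt N$ is of order $\sqrt N$ exactly when $n=6$, or $n=4$ and $N$ is even
(Corollary~\ref{cor:maxima}). This answers~\cite[Problem~3]{BE}, except that for $n=4$ and
odd $N$ we only bound the number of maxima by $o(\sqrt N)$.
\end{enumerate}

\paragraph{Organisation.}
The step is treated in Section~\ref{sec:step}, the local law in Section~\ref{sec:local}
and the periodic term in Section~\ref{sec:periodic}. Section~\ref{sec:open} lists what
remains open.

\section{The step of the lattice}
	\label{sec:step}

\subsection{A formula for every sample size}

Let $\Omega_N$ be the set of $x\in\Z_{\ge0}^n$ with $\sum_jx_j=N$. All its points have
positive probability, and we regard $D$ and $\dr$ as functions on it. Writing
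$\langle\cdots\rangle$ for the generated subgroup of $\R$, put
\[
	\Gamma=\bigl\langle \dr(x)-\dr(x'):x,x'\in\Omega_N\bigr\rangle=\tfrac HL\Z,\qquad
	\Lambda=\langle1,2a_1,\ldots,2a_{n-1}\rangle=\tfrac sL\Z .
\]
Since $|t-a_i|\equiv a_i\pmod\Lambda$ for integers $t$, we have $\Gamma\subseteq\Lambda$.

For $\varepsilon\in\{\pm1\}^{n-1}$ we have $\varepsilon\cdot D(x)=c^\varepsilon\cdot x$, where
\[
	c^\varepsilon=(-\varepsilon_1,\ \varepsilon_1-\varepsilon_2,\ \ldots,\
	\varepsilon_{n-2}-\varepsilon_{n-1},\ \varepsilon_{n-1}).
\]
The gcd of the differences of the coordinates of $c^\varepsilon$ is
\begin{equation}\label{eq:b}
	b_\varepsilon=\begin{cases}3,& n=3\text{ and }\varepsilon_1\ne\varepsilon_2,\\
	1,&\text{otherwise.}\end{cases}
\end{equation}
Indeed, if two consecutive signs agree, then $c^\varepsilon$ has a coordinate $0$ and a
coordinate $\pm1$. If the signs alternate, it equals $\pm(1,-2,1)$ for $n=3$ and begins with
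$\pm(1,-2,2)$ for $n\ge4$.

Call edge $i$ \emph{steep} if $|a_i|>N-1$, that is, if $N|\delta_i|>(N-1)L$.

\begin{theorem}[The exact step]\label{thm:step}
Let $\mathbf r$ be any null.
\begin{enumerate}
\item[(a)] (Four or more cells.) Let $n\ge4$ and $N\ge2$. If at most one edge is steep, then
$H=s$. Otherwise the steep edges are the two edges $j-1,j$ at an interior cell $j$, and
\[
	H=\gcd(L,2N\delta^*),\qquad
	\delta^*=\gcd\bigl(\delta_{j-1}-\delta_j,\ \delta_i\ (i\ne j-1,j)\bigr).
\]
\item[(b)] (Three cells.) Let $n=3$ and $N\ge3$, and reverse the cells if necessary so that
$q_1\le q_3$. If $N(2q_1+q_3)\ge L$, then $H=s$. Otherwise
\[
	H=\gcd\Bigl(3L,\ 6Nq_2,\ 2\bigl(N(q_1+2q_3)-L\bigr)^+\Bigr).
\]
\item[(c)] (Threshold.) If $(n,N)\ne(3,2)$ and $N\min_ir_i\ge1/n$, then $H=s$.
\item[(d)] (Optimality.) Let $n\ge3$, $N\equiv3\pmod4$ and $\mathbf q=(1,nN+1,1,\ldots,1)$.
Then $N\min_ir_i=\frac1n\cdot\frac N{N+1}$ and $H\ne s$.
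\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\phi_i(t)=|t-a_i|$. Its second difference is
\[
	\kappa_i(t)=\phi_i(t+1)-2\phi_i(t)+\phi_i(t-1)=2\bigl(1-|t-a_i|\bigr)^+ ,
\]
which is non-zero for at most two integers $t$.

\emph{Isolating an edge.} We first show that
\begin{equation}\label{eq:kappa}
	\kappa_i(t)\in\Gamma\qquad(1\le i\le n-1,\ t\in\Z,\ |t|\le N-2).
\end{equation}
For $x\in\Omega_{N-2}$ the group $\Gamma$ contains
\begin{align*}
	[j,k;j',k']={}&\dr(x+\ee_j+\ee_{j'})-\dr(x+\ee_j+\ee_{k'})\\
	&-\dr(x+\ee_k+\ee_{j'})+\dr(x+\ee_k+\ee_{k'}).
\end{align*}
An edge contributes to this expression only if it meets both $\{j,k\}$ and $\{j',k'\}$.
Given $i$ and $t$ as in~\eqref{eq:kappa}, choose $x$ with $D_i(x)=t$, by putting $|t|$
observations at one end of edge $i$ and the rest in a cell outside that edge. Then
\begin{align*}
	[i,i-1;i+1,i+2]&=-\kappa_i(t)&&(2\le i\le n-2),\\
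	[1,5;2,3]&=-\kappa_1(t)&&(i=1,\ n\ge5),\\
	[1,2;1,4]&=\kappa_1(t-1)+\kappa_1(t)&&(i=1,\ n=4).
\end{align*}
The last edge is treated like the first, by reversing the cells. This
proves~\eqref{eq:kappa} except for the end edges when $n=4$.

For $n=4$ the third identity shows that the numbers $\kappa_1(t)$, $1-N\le t\le N-2$, agree
up to sign modulo $\Gamma$. If $N\ge3$ there are at least four of them, so one vanishes and
all lie in $\Gamma$; edge $3$ is symmetric. If $N=2$, then $\Gamma$ contains
\[
	\kappa_1(-1)+\kappa_1(0),\qquad\kappa_3(0)+\kappa_3(1),\qquad
	[1,4;1,4]=\kappa_1(-1)+\kappa_3(1).
\]
It is therefore enough that one of these four values of $\kappa$ lies in $\Gamma$. If none
of them is zero, then $-1<a_1<0<a_3<1$, and
$\dr(0,1,1,0)-\dr(2,0,0,0)=-2a_1=\kappa_1(-1)$. This completes the proof
of~\eqref{eq:kappa}.

\emph{The integers lie in $\Gamma$.} Choose signs $\sigma_i$ with $\sigma_ia_i=|a_i|$, and put
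$\psi_i(t)=2(\sigma_it-|a_i|)^+$. Then $\phi_i(t)=|a_i|-\sigma_it+\psi_i(t)$, so
\begin{equation}\label{eq:split}
	\dr(x)=\sum_i|a_i|-c^\sigma\cdot x+\sum_i\psi_i\bigl(D_i(x)\bigr).
\end{equation}
The function $\psi_i$ vanishes at $0$ and at $-\sigma_i$, and its second difference is
$\kappa_i$. By~\eqref{eq:kappa} and induction, $\psi_i(t)\in\Gamma$ for all integers
$|t|\le N-1$. Hence the last sum in~\eqref{eq:split} lies in $\Gamma$ whenever $x$ is not a
vertex $N\ee_l$. For distinct $j,k,l$, neither $(N-1)\ee_l+\ee_j$ nor $(N-1)\ee_l+\ee_k$ is a
vertex, and comparing these two points gives $c^\sigma_j-c^\sigma_k\in\Gamma$.
By~\eqref{eq:b}, $1\in\Gamma$.

\emph{The remaining generators.} If edge $i$ is not steep, then $\Gamma$ contains
$\psi_i(\sigma_i(N-1))=2(N-1)-2|a_i|$, and hence $2a_i$. Thus
\[
	\Gamma_0:=\langle1,\ 2a_i\ (i\text{ not steep})\rangle\subseteq\Gamma .
\]
If no edge is steep, this gives $\Gamma=\Lambda$. Otherwise, the heavier end $j$ of a steep
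edge has $Nr_j>N-1\ge N/2$, so it is the same cell for all steep edges. For a steep edge,
$\psi_i(D_i(x))$ equals $2N-2|a_i|$ at $x=N\ee_j$ and vanishes elsewhere. For any other edge
it always lies in $\Gamma_0$. By~\eqref{eq:split},
\[
	\dr(x)\equiv\sum_i|a_i|-\mathbf 1\{x=N\ee_j\}\sum_{i\text{ steep}}2|a_i|
	\pmod{\Gamma_0},
\]
so that $\Gamma=\Gamma_0+\bigl\langle\sum_{i\text{ steep}}2|a_i|\bigr\rangle$. With one steep
edge this is $\Lambda$. With two, the last generator is $2(a_{j-1}-a_j)$, and multiplication
by $L$ gives the formula.

(b) Put $\lambda=N(r_1+r_3)$, $\theta=N(r_3-r_1)$ and
\[
	u=3\lambda-\theta=2N(2r_1+r_3),\qquad w=3\lambda+\theta=2N(r_1+2r_3).
\]
Then $0\le\theta<\lambda<N$ and $u\le w<2u$. Since $2a_1=2N-u$ and $2a_2=w-2N$, we have
$\Lambda=\langle1,u,w\rangle$. The first alternative in~(b) is $u\ge2$. With $J=x_1+x_3$ and
$K=x_3-x_1$, the identity $|y|+|y'|=\max(|y-y'|,|y+y'|)$ gives, as
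in~\cite[Remark~2.1]{BE},
\[
	\dr(x)=F(J,K):=\max\bigl(3|J-\lambda|,\,|K-\theta|\bigr).
\]
Here $0\le J\le N$, $|K|\le J$ and $K\equiv J\pmod2$. Note that $F(0,0)=3\lambda$.

\emph{The case $w\le4$.} For $J\ge2$ we have $|K-\theta|\le J+\theta\le3(J-\lambda)$, so
$F(J,K)=3J-3\lambda$. Moreover $\theta<1$ and $3\lambda-3\le1-\theta$, whence
\[
	F(1,1)=3-3\lambda+(u-2)^+,\qquad F(1,-1)=3-3\lambda+(w-2)^+ .
\]
Both $J=2$ and $J=3$ occur, and $6\lambda=u+w$. Therefore
\[
	\Gamma=\bigl\langle3,\ u+w,\ (u-2)^+,\ (w-2)^+\bigr\rangle .
\]
For $u<2$ this is the stated formula, because $L(u+w)=6N(L-q_2)$. For $u\ge2$ the group
contains $3$ and $4$, hence $1$, $u$ and $w$.

\emph{The case $w>4$.} Now $u>2$, and we must prove $\Gamma=\Lambda$. Call an integer
$J\le N$ \emph{good} if $u/4\le J\le w/2$; then $F(J,-J)=J+\theta$. We claim that a good
integer exists and that $1\in\Gamma$. Two consecutive good integers suffice for this.
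\begin{itemize}
\item If $u\le4$, then $1$ and $2$ are good.
\item If $u>4$ and $w<6$, then $2$ is good and $\theta<6-3\lambda<2-\theta$. Hence
$F(2,\pm2)=2\mp\theta$, $F(2,0)=6-3\lambda$ and $F(1,1)=3\lambda-3$, which gives
\[
	F(2,2)+F(2,-2)-F(2,0)-F(1,1)=1 .
\]
\item If $w\ge6$, take $J=\min(N,\lfloor w/2\rfloor)\ge3$. If $J=\lfloor w/2\rfloor$, then
$u<2J+2\le4(J-1)$. If $J=N$, then $u<3J$. So $J$ is good, and so is $J-1$ unless $N=3$ and
$u>8$. In that last case $0<9-3\lambda<1-\theta$, and $\Gamma$ contains
$F(3,-3)-F(3,-1)=2$ and $F(0,0)-F(1,1)=3$.
\end{itemize}
This proves the claim. For a good $J$ we have $F(0,0)-F(J,-J)=u-J$, so $u\in\Gamma$. Finally,
$F(N,N)$ is either $3N-3\lambda$ or $N-\theta$. Subtracting it from $F(J,-J)$ in the first
case, and from $F(0,0)$ in the second, gives $w$ modulo $\Z$. Hence $\Gamma=\Lambda$.

(c) For $N=1$ the hypothesis forces the uniform null; then $d$ takes the values $1$ and $2$,
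and $H=L=s$. For $n=3$ and $N\ge3$, apply~(b) with $2q_1+q_3\ge3\min_iq_i$. For $n\ge4$ and
$N\ge2$, the second alternative in~(a) means that
\begin{equation}\label{eq:spike}
	N\bigl(L-q_j+\max(q_{j-1},q_{j+1})\bigr)<L
\end{equation}
for an interior cell $j$. The bracket is a sum of $n$ weights, so~\eqref{eq:spike} implies
$N\min_ir_i<1/n$.

(d) Here $L=n(N+1)$ and $\delta=nN$, so $s=n\gcd(N+1,2N^2)=2n$. For $n\ge4$,
\eqref{eq:spike} holds with $j=2$, and $\delta^*=2nN$ gives $H=4n$. For $n=3$, part~(b) gives
$H=3\gcd(3(N+1),4N)$, which is a multiple of $12$.
\end{proof}

The cases omitted from (a) and (b) have very small sample spaces. For $N=1$, $H$ is the gcd
of the $n-1$ numbers $V(\ee_j)-V(\ee_1)$. For $(n,N)=(3,2)$ it is the gcd of the differences
of the six numbers $|Lk_1-2\delta_1|+|Lk_2-2\delta_2|$ with
\[
	(k_1,k_2)=(-2,0),\ (2,-2),\ (0,2),\ (0,-1),\ (1,0),\ (-1,1).
\]
This case has to be excluded from~(c), since $\mathbf q=(1,2,1)$ and $N=2$ give $H=8$ and
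$s=4$~\cite{BE}. Thus $H$ is always obtained from $O(n)$ gcd computations.

\subsection{The exceptional sample sizes}

For three cells the exceptional $N$ are read from Theorem~\ref{thm:step}(b). For more cells
they have a simple pattern.

\begin{corollary}[Exceptions]\label{cor:exceptions}
Let $n\ge4$ and $N\ge2$. If no interior cell has $r_j>\frac12$, then $H=s$. Otherwise let $j$
be that cell, define $\delta^*$ as in Theorem~\ref{thm:step}(a), and let $Q$ be the largest
divisor of $L/\gcd(L,2\delta)$ whose prime factors all divide $\delta^*/\delta$. Then
\[
	H\ne s\quad\Longleftrightarrow\quad
	N<\frac L{L-q_j+\max(q_{j-1},q_{j+1})}\ \text{ and }\ Q\nmid N .
\]
\end{corollary}

\begin{proof}
An exception requires~\eqref{eq:spike}, which implies $r_j>\frac12$. Assume~\eqref{eq:spike}.
Since $L/s$ and $2N\delta/s$ are coprime, $H/s=\gcd(L/s,\delta^*/\delta)$. With
$L'=L/\gcd(L,2\delta)$ we have $L/s=L'/\gcd(L',N)$, and this number is prime to
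$\delta^*/\delta$ if and only if $Q\mid N$.
\end{proof}

So for $n\ge4$ and $N\ge2$, small expected counts alone never change the step: one interior
cell must have an expected count above $N-1$. Table~\ref{tab:exceptions} applies the formulas
to profiles that occur in~\cite{BE}. The three exceptions at $N=3$ reported there are
recovered. So is the family $\mathbf q=(1,3N-1,1)$, for which part~(b) gives
$H=3\gcd(4,N-1)$.

\begin{table}[ht]
\centering\small
\caption{The sample size from which $H=s$ is guaranteed by~\eqref{eq:old} and by
Theorem~\ref{thm:step}(c), and the complete list of exceptions with $N\ge3$.}
\label{tab:exceptions}
\begin{tabular}{lrrl}
\toprule
$\mathbf q$ & by~\eqref{eq:old} & by Theorem~\ref{thm:step}(c) & $N\ge3$ with $H\ne s$\\
\midrule
$(1,8,1)$ & 100 & 4 & $3$\\
$(1,1000,1)$ & 10020 & 334 & $3,6,9,\ldots,333$\\
$(1,13,1,1)$ & 224 & 4 & $3$\\
$(1,1,12,1,1)$ & 288 & 4 & $3$\\
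$(1,3,2,4,1)$ & 198 & 3 & none\\
$(1,1,1,10000,1,1,1)$ & 260156 & 1430 & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The support is hard to compute}

One might hope for an equally explicit description of the occupied lattice points. The next
result is an obstruction. For $0<\alpha<1$ let $c^*(\alpha)$ be the least support point $v$
with $\Pr(V\ge v)\le\alpha$, or $+\infty$ if there is none.

\begin{proposition}[Hardness]\label{prop:hard}
Suppose that one of the following tasks can be done in time polynomial in $n$, $N$, $\log L$
and the bit length of $v$ or $\alpha$: deciding whether $\Pr(V=v)>0$; computing
$\Pr(V\ge v)$ exactly; computing $c^*(\alpha)$ for rational $\alpha$. Then
$\mathrm P=\mathrm{NP}$.
\end{proposition}

\begin{proof}
We reduce from the NP-complete subset sum problem~\cite{Karp}: given positive integers
$w_1,\ldots,w_{n-1}$ with sum $W$ and an integer $1\le T\le W$, decide whether
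$\sum_{i\in A}w_i=T$ for some set $A$. Take $N=n^2$, $q_1=2NWw_1+1$ and $q_{i+1}=q_i+w_i$.
Then $\gcd(q_1,q_2)=1$, $L>2NW$, and $\log L$ is polynomial in the size of the instance. With
$A(x)=\{i:D_i(x)>0\}$,
\[
	V(x)=\sum_i|LD_i(x)-Nw_i|=L\,d(x)+NW-2N\sum_{i\in A(x)}w_i .
\]
Every non-empty $A$ equals $A(x)$ for some $x\in\Omega_N$: start from
$x_j=\#\{i\in A:i<j\}$, whose total is below $N$, and add the missing observations to cell
$1+\max A$. Since $L>2NW$, the instance is solvable if and only if one of the numbers
$v_k=Lk+NW-2NT$, $1\le k\le2N$, is a support point. This settles the first task. It also
settles the second, since two tails determine a point probability.

Each $v_k$ exceeds the value $NW$ taken at $x=(n,\ldots,n)$, so $\Pr(V\ge v_k)<1$. All tails
are multiples of $L^{-N}$. Hence $v_k$ is a support point if and only if
$c^*(jL^{-N})=v_k$ for some integer $0<j<L^N$. As $c^*$ is monotone, bisection decides this
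with $O(N\log L)$ evaluations.
\end{proof}

\section{The local limit law}
	\label{sec:local}

For a fixed null and large $N$, the occupied points and their masses can nevertheless be
described on the scale $\sqrt N$. From now on $p=n-1$ and $h=N^{-1/2}$.

Since $\sum_iiD_i(x)=nx_n-\sum_jx_j$, the map $x\mapsto D(x)$ sends the integer vectors with
sum $N$ bijectively onto
\[
	\mathcal L_N=\Bigl\{\mathbf k\in\Z^p:\ N+\sum_iik_i\equiv0\pmod n\Bigr\}.
\]
This is a coset of the lattice $\mathcal L_0$, which has index $n$ in $\Z^p$. The vector $D$
is a sum of $N$ independent copies of a bounded vector whose differences of values generate
$\mathcal L_0$. Let $\varphi$ be the centered normal density with the covariance of one
summand; that covariance is non-singular because $\mathcal L_0$ has full rank. The local
Edgeworth expansion~\cite[Theorem~22.1]{BR} says that, for all integers $M\ge1$ and $K\ge0$,
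\begin{equation}\label{eq:edgeworth}
	\Pr(D=\mathbf k)=nh^p\Bigl\{\varphi(\mathbf y)\sum_{l<M}h^lP_l(\mathbf y)
	+O\bigl(h^M(1+\|\mathbf y\|_1)^{-K}\bigr)\Bigr\},\qquad
	\mathbf y=h(\mathbf k-\mathbf a),
\end{equation}
uniformly in $\mathbf k\in\mathcal L_N$. The $P_l$ are polynomials, with $P_0=1$ and
$P_l(-\mathbf y)=(-1)^lP_l(\mathbf y)$.

For a non-zero $\varepsilon\in\{0,\pm1\}^p$ let $\mathcal F_\varepsilon(y)$ be the face of
the sphere $\|\mathbf y\|_1=y$ on which $y_i=\varepsilon_i|y_i|$ for all $i$. If
$\varepsilon$ has $\nu$ non-zero entries, we integrate over this simplex with Lebesgue measure
in any $\nu-1$ of the corresponding coordinates, so that its mass is $y^{\nu-1}/(\nu-1)!$. Put
\[
	f_\varepsilon(y)=\int_{\mathcal F_\varepsilon(y)}\varphi
	=y^{\nu-1}\int_{\mathcal F_\varepsilon(1)}\varphi(y\,\cdot\,),\qquad
	f=\sum_{\varepsilon\in\{\pm1\}^p}f_\varepsilon .
\]
These functions are positive for $y>0$ and extend to entire functions. The function $f$ is
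the density of the limit law of $\dr/\sqrt N$.

\begin{theorem}[Local limit law for every null]\label{thm:local}
Let $n\ge3$. Uniformly in the integers $v\ge0$, with $y=v/(L\sqrt N)$,
\[
	\sqrt N\,\Pr(V=v)=\sum_{\varepsilon}b_\varepsilon f_\varepsilon(y)+O(N^{-1/2}),
\]
where $b_\varepsilon$ is given by~\eqref{eq:b} and the sum runs over those
$\varepsilon\in\{\pm1\}^p$ for which
\begin{equation}\label{eq:class}
	v\equiv-N\Bigl(\varepsilon_1L+\sum_i\varepsilon_i\delta_i\Bigr)\pmod{b_\varepsilon L}.
\end{equation}
Every support point satisfies~\eqref{eq:class} for some $\varepsilon$. Conversely, for $y$ in
a fixed compact subset of $(0,\infty)$ and $N$ large, every such $v$ is a support point.
\end{theorem}

\begin{proof}
Split the event $\{V=v\}$ according to the signs $\varepsilon_i$ of $D_i-a_i$, counting zero
as positive. On the part with signs $\varepsilon$, the vector $D$ lies on the hyperplane
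\[
	L\,\varepsilon\cdot\mathbf k=v+N\sum_i\varepsilon_i\delta_i .
\]
On $\mathcal L_N$ the form $\varepsilon\cdot\mathbf k=c^\varepsilon\cdot x$ takes exactly the
values in $-\varepsilon_1N+b_\varepsilon\Z$. So the hyperplane meets $\mathcal L_N$ if and
only if~\eqref{eq:class} holds. Assume that it does.

\emph{The lattice on the hyperplane.} The coordinates
$(k_1,\ldots,k_{p-1},\varepsilon\cdot\mathbf k)$ are unimodular, and on $\mathcal L_0$ the last
one runs through $b_\varepsilon\Z$. In the first $p-1$ coordinates the intersection is
therefore a translate of a fixed lattice of covolume $n/b_\varepsilon$. We have to
sum~\eqref{eq:edgeworth} over those of its points for which
$\mathbf y\in\mathcal F_\varepsilon(y)$, omitting some boundary points. There are
$O(h^{1-p}(1+y)^{p-1})$ such points. With $M=1$ and $K=p-1$, the error terms add up to
$O(h^2)$.

\emph{The Riemann sum.} Attach to each point $\mathbf y$ a fundamental cell of the scaled
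lattice in the hyperplane. It has volume $h^{p-1}n/b_\varepsilon$ and diameter $O(h)$. The
union of these cells differs from $\mathcal F_\varepsilon(y)$ only within distance $O(h)$ of
its boundary, hence on a set of volume $O(h(1+y)^{p-2})$. On the cells and on the face,
$\varphi$ and its gradient are $O(e^{-cy^2})$ for some $c>0$. Thus
\[
	\frac{nh^{p-1}}{b_\varepsilon}\sum\varphi(\mathbf y)=f_\varepsilon(y)+O(h)
\]
uniformly in $y\ge0$, and the part with signs $\varepsilon$ has probability
$hb_\varepsilon f_\varepsilon(y)+O(h^2)$. Summation over $\varepsilon$ gives the formula. The
last assertion follows because $f_\varepsilon$ is continuous and positive on $(0,\infty)$.
\end{proof}

The appropriate modulus is therefore $L$ for $n\ge4$ and $3L$ for $n=3$. For three
equiprobable cells we recover~\cite[Theorem~3.2]{BE}, whose two densities are
$f_{++}+f_{--}$ and $3f_{+-}=3f_{-+}$. For the uniform null with $n\ge4$ the theorem reads
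$\sqrt N\Pr(d=k)=f(k/\sqrt N)+O(N^{-1/2})$. Any oscillation is then of lower order, and we
determine it next.

\section{The first periodic term under the uniform null}
	\label{sec:periodic}

In this section the null is uniform and $y=hk$. All estimates are uniform in
$1\le k\le Y\sqrt N$, where $Y$ is arbitrary but fixed.

\subsection{Twisted sums over a sphere}

For a Schwartz function $F$ on $\R^p$ and an $n$th root of unity $\omega$, put
\[
	S_k(F,\omega)=\sum_{\mathbf k\in\Z^p,\ \|\mathbf k\|_1=k}
	\omega^{\sum_jjk_j}F(h\mathbf k).
\]
If $\omega$ has order $\ell$, then $\prod_{j=0}^{n-1}(1-\omega^jz)=(1-z^\ell)^{n/\ell}$, and so
\begin{equation}\label{eq:R}
	R_\omega(z):=\prod_{j=1}^p\frac{1-z^2}{(1-\omega^jz)(1-\omega^{-j}z)}
	=\frac{(1-z^2)^{n-1}(1-z)^2}{(1-z^\ell)^{2n/\ell}} .
\end{equation}
For each power $\zeta$ of $\omega$, define $\rho=\rho(\omega,\zeta)\in\Z$ and
$C(\omega,\zeta)\ne0$ by
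\[
	R_\omega(z)\sim C(\omega,\zeta)\,(1-\zeta z)^{-\rho}\qquad(z\to\bar\zeta).
\]

\begin{proposition}[Twisted sums]\label{prop:sum}
There are smooth functions $u_{\zeta,l}$ on $[0,\infty)$, depending on $F$ and $\omega$, such
that for every $M\ge1$
\[
	S_k(F,\omega)=\sum_{\zeta^\ell=1}\zeta^kh^{1-\rho(\omega,\zeta)}
	\Bigl\{\sum_{l<M}h^lu_{\zeta,l}(y)+O(h^M)\Bigr\}.
\]
For $\omega=1$ we have
$u_{1,0}(y)=\sum_{\varepsilon\in\{\pm1\}^p}\int_{\mathcal F_\varepsilon(y)}F$. For
$\zeta\ne\pm1$ we have
\[
	u_{\zeta,0}(y)=C(\omega,\zeta)\int_{\mathcal F_\varepsilon(y)}F,\qquad
	\varepsilon_j=\mathbf 1\{\omega^j=\zeta\}-\mathbf 1\{\omega^{-j}=\zeta\}.
\]
\end{proposition}

\begin{proof}
Write $F(\mathbf y)=\int W(\mathbf t)e^{\ii\mathbf t\cdot\mathbf y}\,d\mathbf t$ with a
Schwartz function $W$, and put $\eta_j=\omega^je^{\ii ht_j}$. Summing a two-sided geometric
series in each coordinate gives
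\[
	S_k(F,\omega)=\int W(\mathbf t)\,[z^k]R(z)\,d\mathbf t,\qquad
	R(z)=\prod_{j=1}^p\frac{1-z^2}{(1-\eta_jz)(1-\eta_j^{-1}z)} .
\]
The coefficient is $O(k^{p-1})$, so the region $|\mathbf t|>h^{-1/2}$ contributes less than
any power of $h$. Let $|\mathbf t|\le h^{-1/2}$.

\emph{Residues.} Since $R$ is bounded at infinity and $k\ge1$, the coefficient $[z^k]R$ is
minus the sum of the residues of $R(z)z^{-k-1}$ away from $0$. For small $h$ these poles form
separate clusters near the points $\bar\zeta$. Near $\bar\zeta$ substitute
$z=\bar\zeta e^{-h\xi}$. The poles of the cluster are among the points $\xi=\ii\sigma t_j$,
where $(j,\sigma)$ runs through
\[
	\mathcal E=\{(j,\sigma):1\le j\le p,\ \sigma=\pm1,\ \omega^{\sigma j}=\zeta\}.
\]
Let $\gamma$ be the boundary of the rectangle $|\operatorname{Re}\xi|\le1$,
$|\operatorname{Im}\xi|\le|\mathbf t|+1$. The cluster contributes
\[
	\frac{\zeta^kh}{2\pi\ii}\oint_\gamma e^{y\xi}R(\bar\zeta e^{-h\xi})\,d\xi .
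\]
Put $o=p$ if $\zeta=\pm1$, and $o=0$ otherwise. Extracting from the numerator and the
denominator of $R$ the factors that vanish at $h=0$, we get
\[
	R(\bar\zeta e^{-h\xi})=h^{o-|\mathcal E|}\,
	\frac{\xi^{o}}{\prod_{\mathcal E}(\xi-\ii\sigma t_j)}\;U(h\xi,h\mathbf t),
\]
where $U$ is holomorphic and non-zero near the origin. Setting $\mathbf t=0$ shows that
$|\mathcal E|-o=\rho$ and $U(0)=C(\omega,\zeta)$.

\emph{Expansion.} On $\gamma$ we have $|\xi-\ii\sigma t_j|\ge1$ and $|e^{y\xi}|\le e^Y$, and
the arguments of $U$ are $O(h^{1/2})$. Replace $U$ by its Taylor polynomial of degree $M-1$;
the remainder is $O(h^M(1+|\mathbf t|)^M)$. After division by its power of $h$, each resulting
contour integral is bounded by a power of $1+|\mathbf t|$. For the Taylor terms the same holds
for all derivatives in $y$. We may therefore integrate against $W$, and extend the integrals
of the Taylor terms to all $\mathbf t$ with negligible error. This gives the expansion.

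\emph{Leading terms.} The Hermite--Genocchi formula for the divided differences of
$e^{y\xi}$ states that
\[
	\frac1{2\pi\ii}\oint\frac{e^{y\xi}\,d\xi}{(\xi-\xi_1)\cdots(\xi-\xi_\nu)}
	=\int_{v_j\ge0,\ \sum_jv_j=y}e^{\sum_jv_j\xi_j}\,dv_1\cdots dv_{\nu-1}.
\]
If $\zeta\ne\pm1$, then $o=0$ and each $j$ occurs at most once in $\mathcal E$. Integration
against $W$ turns the right side into $\int_{\mathcal F_\varepsilon(y)}F$. If $\omega=1$, the
leading term of $h^pR$ is $\prod_j\bigl((\xi-\ii t_j)^{-1}+(\xi+\ii t_j)^{-1}\bigr)$, and we
apply the same formula to each of its $2^p$ summands.
\end{proof}

\subsection{Period and size of the oscillation}

Let $m$ be the least divisor of $n$ exceeding $2$; it is $4$ or an odd prime. Put
\[
	\nu=\frac{2n}m,\qquad\beta=n-1-\nu,\qquad
	C(\zeta)=m^{-\nu}(1-\bar\zeta^2)^{n-1}(1-\bar\zeta)^2 .
\]
For $j$ prime to $m$ define $\chi_j\in\{0,\pm1\}^p$ by
$\chi_j(i)=\mathbf 1\{i\equiv j\}-\mathbf 1\{i\equiv-j\}$, with congruences modulo $m$. This
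vector has $\nu$ non-zero entries. Finally let
\[
	\Pi(N,k;y)=\sum_{j\in(\Z/m\Z)^\times}f_{\chi_j}(y)
	\sum_{\omega\text{ of order }m}C(\omega^j)\,\omega^{N+jk}.
\]
As a function of $k$ for fixed $y$, it has period $m$ and mean zero.

\begin{theorem}[First periodic term]\label{thm:periodic}
Let $n\ge3$. There are smooth functions $g_0=f,g_1,g_2,\ldots$ on $[0,\infty)$, depending only
on $n$, such that the following holds with $A_N=\sum_{l\le\beta+1}N^{-l/2}g_l$.
\begin{enumerate}
\item[(a)] We have
\[
	\sqrt N\,\Pr(d=k)=A_N(y)+N^{-\beta/2}\,\Pi(N,k;y)+O\bigl(N^{-(\beta+1)/2}\bigr).
\]
Unless $m=4$ and $N$ is odd, the function $\Pi(N,\cdot\,;y)$ vanishes identically only for
isolated values of $y$.
\item[(b)] If $m=4$ and $N$ is odd, then $\Pi=0$ and
\begin{align*}
	\sqrt N\,\Pr(d=k)=A_N(y)&+N^{-(\beta+1)/2}
	\Bigl\{(-1)^k\tilde g(y)-4\sin\frac{\pi N}2\cos\frac{\pi k}2\,\tilde f(y)\Bigr\}\\
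	&+O\bigl(N^{-(\beta+2)/2}\bigr).
\end{align*}
Here $\tilde f(y)=\int_{\mathcal F_{\chi_1}(y)}\varphi P_1$ has only isolated zeros, and
$\tilde g$ is a smooth function that is zero for $n\ne4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use $n\mathbf 1\{\mathbf k\in\mathcal L_N\}=\sum_{\omega^n=1}\omega^{N+\sum_jjk_j}$ and
sum~\eqref{eq:edgeworth} over the $O(h^{1-p})$ points with $\|\mathbf k\|_1=k$. For every $M$
this gives
\begin{equation}\label{eq:master}
	\sqrt N\,\Pr(d=k)=h^{p-1}\sum_{\omega^n=1}\omega^N\sum_{l<M}h^lS_k(\varphi P_l,\omega)
	+O(h^M).
\end{equation}
By Proposition~\ref{prop:sum}, the pair $(\omega,\zeta)$ contributes $\omega^N\zeta^k$ times a
series in $h$ with smooth coefficients, starting at $h^{p-\rho(\omega,\zeta)}$. The pair
$(1,1)$ has $\rho=p$. Its series defines the $g_l$, and $g_0=f$. If $\omega$ has order
$\ell\ge2$, then~\eqref{eq:R} gives
\begin{equation}\label{eq:orders}
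	\rho(\omega,\zeta)=\begin{cases}
	2n/\ell,&\zeta\ne\pm1,\\
	2n/\ell-n+1\le1,&\zeta=-1,\\
	2n/\ell-n-1\le-1,&\zeta=1.\end{cases}
\end{equation}

(a) The first line of~\eqref{eq:orders} requires $\ell\ge3$, and $\nu\ge2$. So the largest
value in~\eqref{eq:orders} is $\nu$, attained exactly for $\ell=m$ and $\zeta\ne\pm1$. Since
$m$ is $4$ or an odd prime, these $\zeta$ are the powers $\omega^j$ with $j$ prime to $m$. For
them $C(\omega,\zeta)=C(\zeta)$, and the face in Proposition~\ref{prop:sum} is
$\mathcal F_{\chi_j}(y)$. This proves the expansion.

For $\zeta$ of order $m$, the coefficient of $\zeta^k$ in $\Pi$ is an entire function of $y$.
Each $\omega$ of order $m$ has exactly one $j$ with $\omega^j=\zeta$, so as $y\to0$ this
coefficient equals
\[
	C(\zeta)\,\varphi(0)\,\frac{y^{\nu-1}}{(\nu-1)!}
	\Bigl(\sum_{\omega\text{ of order }m}\omega^N+o(1)\Bigr).
\]
The sum is $m-1$ or $-1$ if $m$ is prime, and $2\cos(\pi N/2)$ if $m=4$. It vanishes only in
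the excluded case.

(b) \emph{The expansion.} The substitution $\mathbf k\mapsto-\mathbf k$ gives
$S_k(\varphi P_l,-\ii)=(-1)^lS_k(\varphi P_l,\ii)$. For odd $N$, the terms $\omega=\pm\ii$
of~\eqref{eq:master} therefore cancel when $l$ is even and are equal when $l$ is odd. We have
$C(\pm\ii)=\pm\ii$, the faces belonging to $\zeta=\ii$ and $\zeta=-\ii$ are opposite, and
$\varphi P_1$ is odd. Hence these terms contribute
\[
	2\ii^Nh^{\beta+1}\bigl(\ii^{k+1}-(-\ii)^{k+1}\bigr)\tilde f(y)
	=-4h^{\beta+1}\sin\frac{\pi N}2\cos\frac{\pi k}2\,\tilde f(y),
\]
up to $O(h^{\beta+2})$. Another pair with $\omega\ne1$ enters at this order only if
$\rho=\nu-1$, which is a positive odd number. By~\eqref{eq:orders} this forces
$\omega=\zeta=-1$ and $n=4$. That pair gives the term $(-1)^k\tilde g(y)$.

\emph{The function $\tilde f$ is not zero.} Let $z_j=h(x_j-N/n)$. These numbers have sum zero
and differences $y_i$, so
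\[
	z_j=\sum_ib_{ij}y_i,\qquad b_{ij}=\tau_i-\mathbf 1\{j\le i\},\qquad\tau_i=i/n .
\]
For bounded $z$, Stirling's formula shows that $h^{-p}\Pr(X=x)$ is a constant multiple of
\[
	\exp\Bigl(-\frac n2\sum_jz_j^2+h\,\frac{n^2}6\sum_jz_j^3+O(h^2)\Bigr).
\]
Thus $P_1=\frac{n^2}6\sum_jz_j^3$. Write $\chi=\chi_1$, so that $\chi(i)=\sin(\pi i/2)$. By
homogeneity $\int_{\mathcal F_\chi(y)}P_1=cy^{\nu+2}$ for a constant $c$, and
$\tilde f(y)=\varphi(0)cy^{\nu+2}+O(y^{\nu+4})$ as $y\to0$. Integration against $e^{-y}\,dy$
shows that $c$ has the sign of $\E\sum_jz_j^3$ when $y_i=\chi(i)E_i$ with independent standard
exponential variables $E_i$.

In this model the means $\bar z_j$ repeat the pattern $-\frac12,\frac12,\frac12,-\frac12$.
Hence $\sum_j\bar z_j^3=0$ and $\sum_{j\le i}\bar z_j=-\frac12\chi(i)$. It follows that
\[
	\sum_j\bar z_jb_{ij}^2=\tfrac12\chi(i)(2\tau_i-1),\qquad
	\sum_jb_{ij}^3=n\tau_i(1-\tau_i)(2\tau_i-1).
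\]
Each $E_i$ has variance $1$ and third central moment $2$, so
\[
	\E\sum_jz_j^3=\sum_{i=1}^{n-1}\chi(i)(2\tau_i-1)
	\Bigl(\frac32+2n\tau_i(1-\tau_i)\Bigr)=-\frac32-\frac6n .
\]
In the last step we used that, for $4\mid n$, the sums $\sum_{i<n}\chi(i)i^t$ with $t=1,2,3$
equal $-n/2$, $-n^2/2$ and $(3n-n^3)/2$, by induction on $n/4$. Thus $c<0$, and the entire
function $\tilde f$ has only isolated zeros.
\end{proof}

The first values of the period and of the exponent are as follows.
\begin{center}\small
\begin{tabular}{lcccccccccc}
\toprule
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12\\
\midrule
$m$ & 3 & 4 & 5 & 3 & 7 & 4 & 3 & 5 & 11 & 3\\
$\beta$ & 0 & 1 & 2 & 1 & 4 & 3 & 2 & 5 & 8 & 3\\
\bottomrule
\end{tabular}
\end{center}
Since $\beta\ge n/3-1$, we have $\beta\le1$ only for $n=3,4,6$. The value $\beta=0$ is the
sawtooth of~\cite{BE}.

\subsection{Four and six cells: the secondary maxima}

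For $n=4$ we have $C(\zeta)=\zeta$, and for $n=6$ we have $C(\zeta)=(\bar\zeta-\zeta)/3$.
Since $f_{\chi_{-1}}=f_{\chi_1}$, in both cases $\Pi=T_N(k)f_{\chi_1}(y)$, where
\begin{equation}\label{eq:T}
	T_N(k)=-4\cos\frac{\pi N}2\sin\frac{\pi k}2\quad(n=4),\qquad
	T_N(k)=\frac4{\sqrt3}\cos\frac{2\pi N}3\sin\frac{2\pi k}3\quad(n=6).
\end{equation}
The density $f$ vanishes at $0$ and at infinity, so it has a maximum point $y_0>0$.

\begin{corollary}[Secondary maxima]\label{cor:maxima}
Let $n\ge4$ and $Y>y_0$, and count the strict local maxima of $k\mapsto\Pr(d=k)$ with
$k\le Y\sqrt N$. If $n=6$, or if $n=4$ and $N$ is even, their number is at least $c\sqrt N$
for some $c>0$ and all large $N$. In all other cases it is $o(\sqrt N)$.
\end{corollary}

\begin{proof}
Put $\pi_k=\sqrt N\Pr(d=k)$ and let $k\ge2$. In the first two cases
Theorem~\ref{thm:periodic}(a) gives
\[
	\pi_k-\pi_{k\pm1}=h\Bigl\{\bigl(T_N(k)-T_N(k\pm1)\bigr)f_{\chi_1}(y)\mp f'(y)\Bigr\}
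	+O(h^2).
\]
By~\eqref{eq:T} there is a class of $k$ modulo $m$ on which $T_N(k)-T_N(k\pm1)\ge1$ for both
signs. On a fixed closed interval around $y_0$ we have $|f'|<\frac12f_{\chi_1}$. For large $N$,
every $k$ of that class with $y$ in that interval is a strict local maximum.

In the other cases the theorem gives $\pi_k=f(y)+hg_1(y)+O(h^2)$, by~(b) if $n=4$ and by~(a)
otherwise. A local maximum then requires $f'(y)=O(h)$. The entire function $f'$ is not
identically zero, so it has finitely many zeros in $[0,Y]$, and this condition confines $y$ to
finitely many intervals of length $o(1)$.
\end{proof}

The phases in~\eqref{eq:T} can be compared with the exact values
in~\cite[Numerical observation~2.2]{BEprop}. For $(N,n)=(300,4)$ the maxima reported there are
$19$, $23$ and $27$, and $T_{300}$ is largest on the class $k\equiv3\pmod4$. For $(200,6)$ the
mode is $29$ and a secondary maximum lies at $27$, so there is a dip at $28$. Accordingly,
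$T_{200}$ is largest for $k\equiv2$ and smallest for $k\equiv1\pmod3$.

\section{Open problems}
	\label{sec:open}

\begin{enumerate}
\item \textbf{Unimodality.} For $n=5$, for $n=9$, and for $n=4$ with odd $N$, the periodic term
has relative order $1/N$, the same as the second difference of the smooth part. Whether a few
secondary maxima survive near the mode then depends on constants that we have not evaluated.
\item \textbf{A growing number of cells.} Theorem~\ref{thm:step} holds for all $n$ and $N$ in
its stated range, but the error terms in Theorems~\ref{thm:local} and~\ref{thm:periodic} depend
on $n$ and on the null. It would be useful to know how fast $n$ may grow with $N$ in these two
theorems.
\end{enumerate}

\section*{Conclusion}

The step of the centered DTV is now known for every rational null with positive cells and
every sample size. Apart from $(n,N)=(3,2)$, it equals $s/L$ as soon as all expected counts
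reach $1/n$, and no smaller constant works. Deciding which lattice points are occupied is
NP-hard in general, but for a fixed null the occupied points on the scale $\sqrt N$ and their
masses follow from a local limit law. Under the uniform null the oscillation of that law is
governed by the least divisor of $n$ exceeding $2$, which is why three, four and six cells
stand out in the exact tables.

\begin{thebibliography}{99}\small

\bibitem{BE} N.~Bani\'c and N.~Elezovi\'c, The exact null distribution of the discrete total
variation, arXiv:2611.41657 (2026).

\bibitem{BEprop} N.~Bani\'c and N.~Elezovi\'c, Properties of the discrete total variation
distribution: the limit law, its cumulants, and the tail approximation, arXiv:2611.41614
(2026).

\bibitem{CT} N.~Bani\'c and N.~Elezovi\'c, Comb test: histogram uniformity testing based on
discrete total variation, arXiv:2606.01465 (2026).

\bibitem{GCT} N.~Bani\'c and N.~Elezovi\'c, Comb test under a non-uniform null: centered total
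variation and phase-blindness, arXiv:2611.34980 (2026).

\bibitem{BV} N.~Berline and M.~Vergne, Local asymptotic Euler--Maclaurin expansion for Riemann
sums over a semi-rational polyhedron, arXiv:1502.01671 (2015).

\bibitem{BR} R.~N.~Bhattacharya and R.~Ranga Rao, \emph{Normal Approximation and Asymptotic
Expansions}, Wiley, New York, 1976.

\bibitem{Karp} R.~M.~Karp, Reducibility among combinatorial problems, in \emph{Complexity of
Computer Computations}, Plenum, New York, 1972, 85--103.

\bibitem{LMR} E.~A.~Lauret, R.~J.~Miatello and J.~P.~Rossetti, Spectra of lens spaces from
1-norm spectra of congruence lattices, \emph{Int. Math. Res. Not.} (2016); arXiv:1311.7167.

\bibitem{LMR2} E.~A.~Lauret, R.~J.~Miatello and J.~P.~Rossetti, Recent results on the spectra
of lens spaces, arXiv:1904.01146 (2019).

\bibitem{LPV} Y.~Loizides, P.-E.~Paradan and M.~Vergne, Semi-classical analysis of piecewise
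quasi-polynomial functions and applications to geometric quantization, arXiv:1907.01428
(2019).

\bibitem{Yarnold} J.~K.~Yarnold, Asymptotic approximations for the probability that a sum of
lattice random vectors lies in a convex set, \emph{Ann. Math. Statist.} 43 (1972), 1566--1580.

\end{thebibliography}

\end{document}
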